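# Limits of Clustered Optimal Search for Learning Bayesian Network Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal Bayesian network within a super-structure can be found by solving small clusters under every nested set of ancestral constraints and merging the results. Suppose that clusters have at most $n$ vertices and $k$ boundary edges, and that merged clusters have at most $K$ boundary edges. Up to factors $2^{O(K)}$ and polynomials in the number of vertices, the bound of Kojima et al. (2010) is $2^nk!+(K!)^2$. We prove that, up to the same factors, the worst-case cost of pure dynamic programming, modelled by $(\min,+)$ circuits, is $2^nk!+(K!)^{3/2}$. The lower bound on the first term uses one dense cluster, and the lower bound on the second holds at maximum degree three. For polynomially bounded integer scores, fast matrix multiplication brings the exponents of $k!$ and $K!$ arbitrarily close to $(\omega-1)/2$ and $\omega/2$. Improving either exponent while keeping the other would improve on the exponent $\omega/3$ for clique detection. The conditional bound on merging also holds for BDeu and BIC scores of binary data.

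**Keywords:** Bayesian networks, structure learning, ancestral constraints, lower bounds, tropical circuits

## 1. Introduction

Exact structure learning for Bayesian networks by dynamic programming visits every subset of the variables (Koivisto and Sood, 2004; Ott et al., 2004). Larger problems become feasible when the skeleton must lie in a given undirected graph, the super-structure (Perrier et al., 2008). Kojima et al. (2010) reached several hundred variables with their edge constrained optimal search (ECOS). It cuts the super-structure into clusters, runs the subset search on each cluster for each nested ancestral constraint set (NACS), and merges the clusters two at a time.

Their analysis has two expensive terms. A cluster with $n$ vertices and $k$ cluster edges costs about $2^nk!$, because the search is repeated for every NACS. A merge of clusters with $K$ cluster edges costs about $(K!)^2$, because all pairs of stored networks are tried. Both terms look wasteful. The searches on one cluster all run over the same subsets, so one might hope to share their work and pay about $2^n+k!$. A merge reads and writes tables with about $K!$ entries, so one might hope to pay about $K!$.

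Known lower bounds do not decide either question. The closest one concerns directed feedback vertex set, a special case of structure learning. Under the exponential time hypothesis, it excludes time $2^{o(w\log w)}|V|^{O(1)}$ at treewidth $w$ (Bonamy et al., 2018). This explains why factorials appear. It leaves their exponent open, and it does not involve the size of a cluster.

In this study, we answer both questions for pure dynamic programming, without any complexity assumption. Factors $2^{O(K)}$ and $|V|^{O(1)}$ are ignored in this summary.

- **The searches cannot be shared.** One cluster can force $2^nk!$ operations, even when $K\le k+3$. That cluster is dense. If its degrees must be at most $\varepsilon n$, there are still examples that force $(2^nk!)^{1-\varepsilon}$ operations.
- **The exponent of merging is exactly $3/2$.** The lower bound holds for single-vertex clusters and maximum degree three.

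These bounds apply to every $(\min,+)$ circuit, whether or not it follows the given clusters. Both exceed the size of the tables passed between clusters, so neither follows from counting the NACSs on a cut.

We then consider arbitrary algorithms. Both steps of the search can be written as min-plus matrix products. For polynomially bounded integer scores, this gives time $2^n(k!)^{(\omega-1)/2+\varepsilon}+(K!)^{\omega/2+\varepsilon}$, where $\omega$ is the exponent of matrix multiplication. We show that lowering either exponent while keeping the other would improve on the clique algorithm of Nešetřil and Poljak (1985). For the first exponent, a cluster must read more information from its cluster edges than it has spare vertices to store. We achieve this by using a topological ordering as a write-once memory.

All our lower bounds are asymptotic and worst-case. They do not contradict the much smaller costs that Kojima et al. observed in experiments.

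## 2. Related Works

Let $G=(V,E)$ be the super-structure and $\mathcal N(v)$ the neighborhood of $v$. The input lists a local score $s(v,P)\ge0$ for every $v\in V$ and $P\subseteq\mathcal N(v)$. We write $|I|$ for the number of these scores. A *network* is a choice of parent sets $Pa(v)\subseteq\mathcal N(v)$ that creates no directed cycle, and the goal is to compute

$$\mathrm{OPT}=\min_{\text{networks}}\ \sum_{v\in V}s(v,Pa(v)).\tag{1}$$

We write $[N]=\{1,\dots,N\}$, and $\log$ has base two.

### 2.1 Edge Constrained Optimal Search

ECOS partitions $V$ into connected *clusters* and combines them along a rooted binary tree, which we call the *merge tree*. We treat the partition and the tree as part of the input. Each node of the tree is identified with the union $U$ of the clusters below it. Its *cluster edges* $\partial U$ are the edges with exactly one end in $U$. Our parameters are

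$$n=\max_{\text{clusters }C}|C|,\qquad k=\max_{\text{clusters }C}|\partial C|,\qquad K=\max_{\text{nodes }U}|\partial U|.$$

Thus $K\ge k$. For single-vertex clusters, the least possible $K$ is the carving width of $G$ (Seymour and Thomas, 1994).

A tentative direction map (TDM) directs the cluster edges. An ancestral constraint forbids a path from a given entrance of the cluster to a given exit. A set of constraints is a NACS if the sets of forbidden exits form a chain. Kojima et al. (2010, Section 3.6) bound the cost by $O(2^nk!2^k)$ per cluster and $O((K!2^K)^2)$ per merge.

### 2.2 Width Parameters

Ordyniak and Szeider (2013) solve (1) in linear time when treewidth and degree are bounded. Ganian and Korchemna (2021) prove fixed-parameter tractability for the local feedback edge number and W[1]-hardness for tree-cut width. Bonamy et al. (2018) match their lower bound using tables indexed by orderings of a separator, and we use tables of this kind. The factors $3/2$ and $\omega/2$ in our upper bounds for merging come from standard arguments for branch decompositions (Dorn, 2006). Our contribution there is the matching lower bounds.

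### 2.3 Pure Dynamic Programming

A *$(\min,+)$ circuit for $G$* takes the local scores and real constants as inputs. Each gate computes the minimum or the sum of two arguments, and the output must equal OPT for all nonnegative scores. The circuit may depend on $G$ in any way. This is the usual model of pure dynamic programming (Jerrum and Snir, 1982; Jukna, 2023). It does not cover score-dependent pruning, which ECOS also uses. Theorem 4 below covers such algorithms.

Korhonen (2021) proved lower bounds in this model for independent set in terms of treewidth. Kluk and Nederlof (2025) obtained $\Omega(2^w)$ for independent set and $2^{\Omega(w\log\log w)}$ for connectivity problems at pathwidth $w$.

### 2.4 Matrix Products and Cliques

The min-plus product of matrices $A$ and $B$ has entries $\min_j(A_{ij}+B_{jl})$. Fix $\omega'>\omega$. For $d\times d$ matrices with entries in $\{0,\dots,W,\infty\}$, the product can be computed in time $O(d^{\omega'})W^{O(1)}$ (Alon et al., 1997). A recent preprint gives $\omega\le9/4$ (OpenAI, 2026). None of our proofs depends on the value of $\omega$.

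Let $\kappa$ be the infimum of all $c$ such that, for infinitely many $R$, an $R$-clique in an $N$-vertex graph can be detected in time $O(N^{cR})$. Nešetřil and Poljak (1985) proved $\kappa\le\omega/3$, and the usual clique hypothesis implies equality. The analogous hypothesis for weighted cliques was recently refuted (Alman and Vassilevska Williams, 2026). We do not use it, and we state our reductions directly in terms of $\kappa$.

## 3. Clustered Search by Matrix Products

We first define the table stored at a node of the merge tree. We then show that solving a cluster and merging two clusters both reduce to min-plus products.

### 3.1 The Table of a Cluster

Put $s^*(v,X)=\min_{P\subseteq X}s(v,P)$ for $X\subseteq\mathcal N(v)$.

**Definition 1 (table)** *Let $U\subseteq V$, let $\delta$ be a TDM on $\partial U$, and let $\sigma$ be a linear order of $\partial U$. A* $(\delta,\sigma)$-ordering *is a linear order of $U\cup\partial U$ that extends $\sigma$ and satisfies the following rule: an edge directed into $U$ precedes its end in $U$, and an edge directed out of $U$ follows its end in $U$.*

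*The cost of the ordering is $\sum_{v\in U}s^*(v,X_v)$. Here $X_v$ consists of the earlier neighbors of $v$ in $U$ and the outside neighbors whose edges are directed to $v$. The entry $T_U(\delta,\sigma)$ is the least cost, or $\infty$ if there is no such ordering.*

Every network has a topological ordering, so the single entry of $T_V$ is OPT.

**Lemma 1** *Let $d=\lceil k/2\rceil!$. The table of a cluster $C$ consists of the entries of at most $4^k$ min-plus products of shape at most $d\times2^n\times d$. The factors of each product can be computed from $s^*$ with $2^nd\,(n+k)^{O(1)}$ additions and minimizations.*

**Proof** Fix $\delta$ and form a digraph on the subsets of $C\cup\partial C$. It has an arc from $Z$ to $Z\cup\{a\}$ whenever $a\notin Z$ and $Z$ contains every element that $\delta$ requires to precede $a$. The arc has length $0$ if $a$ is an edge and $s^*(a,X_a)$ if $a$ is a vertex. Note that $Z$ and $\delta$ determine $X_a$. The $(\delta,\sigma)$-orderings are the paths from $\emptyset$ to $C\cup\partial C$ that add the edges in the order $\sigma$.

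Fix also the set $H$ of the first $\lfloor|\partial C|/2\rfloor$ edges. Write $\sigma=\sigma_1\sigma_2$, where $\sigma_1$ orders $H$. For $X\subseteq C$, let $A(\sigma_1,X)$ be the least length of a path from $\emptyset$ to $X\cup H$ that follows $\sigma_1$. Let $B(X,\sigma_2)$ be the least length of a path from $X\cup H$ to $C\cup\partial C$ that follows $\sigma_2$. Then

$$T_C(\delta,\sigma_1\sigma_2)=\min_{X\subseteq C}\big(A(\sigma_1,X)+B(X,\sigma_2)\big).$$

The paths that follow a fixed order use at most $(k+1)2^n$ subsets in total. One pass over these subsets gives a row of $A$, and one backward pass gives a column of $B$. There are at most $4^k$ pairs $(\delta,H)$. ■

### 3.2 Merging Two Clusters

**Lemma 2** *Let $U$ have children $U_1,U_2$ in the merge tree. Then $T_U$ is obtained by taking minima among the entries of at most $6^{3K/2}$ min-plus products, whose factors consist of entries of $T_{U_1}$ and $T_{U_2}$. In each product, any two of the three dimensions multiply to at most $K!$.*

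**Proof** Put $D=\partial U_1\cup\partial U_2$. We claim that

$$T_U(\delta,\sigma)=\min_{\delta',\sigma'}\big(T_{U_1}(\delta',\sigma')+T_{U_2}(\delta',\sigma')\big),\tag{2}$$

where $(\delta',\sigma')$ ranges over the extensions of $(\delta,\sigma)$ to $D$, and each table receives the appropriate restriction.

Take an ordering for $U$. Insert every edge joining $U_1$ and $U_2$ between its two ends, and direct it towards the later end. Restriction then gives orderings for $U_1$ and $U_2$ with the same total cost.

Conversely, take orderings for $U_1$ and $U_2$ that agree with $(\delta',\sigma')$. Starting from $\sigma'$, insert the vertices of each $U_i$ so that its ordering is respected. An edge joining $U_1$ and $U_2$ now lies after its tail and before its head. Deleting these edges therefore leaves an ordering for $U$ with the same cost. This proves (2).

Split $D$ into $D_1=\partial U_1\setminus\partial U_2$, $D_2=\partial U_1\cap\partial U_2$ and $D_3=\partial U_2\setminus\partial U_1$. Their pairwise unions are $\partial U_1$, $\partial U_2$ and $\partial U$. Hence $|D|\le3K/2$, and $|D_i|!\,|D_j|!\le K!$ for $i\ne j$.

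Fix $\delta'$, and fix which of the three parts occupies each position of $\sigma'$. There are at most $6^{|D|}$ choices. It remains to choose an order $\sigma_i$ of each $D_i$. The first summand of (2) depends only on $(\sigma_1,\sigma_2)$, the second only on $(\sigma_2,\sigma_3)$, and $\sigma$ only on $(\sigma_1,\sigma_3)$. Minimizing over $\sigma_2$ is thus a min-plus product. ■

### 3.3 Resulting Algorithm and Complexity

**Algorithm 1:** ProductSearch
**Input:** Super-structure $G$, local scores, clusters and merge tree
**Output:** OPT

1. Compute $s^*$ by the usual recursion over subsets.
2. Compute the table of every cluster by Lemma 1.
3. Going up the merge tree, compute the other tables by Lemma 2.
4. Return $T_V$.

**Theorem 1** *(a) There is a $(\min,+)$ circuit for $G$ of size*

$$|V|^{O(1)}\big(2^{O(k)}\,2^nk!+2^{O(K)}(K!)^{3/2}\big).$$

*(b) Fix $\omega'>\omega$. If the scores are integers in $[0,W]$, then OPT can be computed in time*

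$$(|V|+W)^{O(1)}\,2^{O(K)}\big(2^n(k!)^{(\omega'-1)/2}+(K!)^{\omega'/2}\big).$$

**Proof** Every degree is less than $n+k$, so step 1 is within both bounds. The number $d$ of Lemma 1 satisfies $d^2\le(k+1)!$. For a product in Lemma 2, let $d_1\le d_2\le d_3$ be its dimensions in increasing order.

For (a), evaluate the products directly. The costs are $O(2^nd^2)$ and $O(d_1d_2d_3)=O((K!)^{3/2})$. Whether an entry is infinite does not depend on the scores, so infinite entries are omitted from the circuit.

For (b), all finite entries are at most $|V|W$. Cut each product into square blocks and multiply them as in Section 2.4. Apart from polynomial factors, a product in Lemma 1 costs

$$\lceil2^n/d\rceil\,d^{\omega'}\le2^nd^{\omega'-1}+d^{\omega'},$$

and a product in Lemma 2 costs $O(d_1^{\omega'-2}d_2d_3)$. The latter is $O((K!)^{\omega'/2})$, since $d_1^2\le K!$ and $d_2d_3\le K!$. ■

## 4. Lower Bounds

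We first build gadgets that carry a NACS along a set of cluster edges and evaluate functions of it. From these we assemble two families of instances, one for each term of Theorem 1. Both families are then applied to circuits and to arbitrary algorithms.

### 4.1 Bundles, Terms and Sites

Our scores have three scales: small nonnegative *weights*, *fines* of size $\Lambda$, and a prohibitive cost $\Gamma$. Each construction has a number $t$ of unavoidable fines, and we set $\Gamma=(t+1)\Lambda$.

Most vertices $v$ are *all-or-nothing*. Such a vertex has a set $\mathrm{In}(v)$ of neighbors and a *price*. It is *active* if its parents include $\mathrm{In}(v)$, and then it scores $0$. Otherwise it scores its price. We describe these vertices by drawing an arc $u\to v$ for each $u\in\mathrm{In}(v)$, and $G$ contains the corresponding edges. Two vertices *conflict* if arcs are drawn in both directions between them. They share one edge of $G$ and cannot both be active.

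**Definition 2 (bundle)** *A* bundle of order $m$ *has $2m$ disjoint directed paths, called* wires*, whose vertices have price $\Gamma$. The wires $F_1,\dots,F_m$ run from a head zone through a middle zone to a tail zone. The wires $B_1,\dots,B_m$ run in the opposite direction.*

*A* probe *from one wire to another is a vertex of price $\Lambda$, with an arc from a vertex of the first wire and an arc to a vertex of the second. These two wire vertices, its* contacts*, are created for this probe alone.*

*For all $i,j\in[m]$, the bundle has a* head link*, which is a probe from $B_j$ to $F_i$ in the head zone, and a* tail link*, which is a probe from $F_i$ to $B_j$ in the tail zone. A link is* present *if it is active.*

A *state* is a matrix $x\in\{0,1\}^{m\times m}$ for which some linear order of the wires puts $F_i$ before $B_j$ exactly when $x_{ij}=1$. The zeros of a state form a NACS for the part of the graph that contains the tail zone. The set $\mathcal X_m$ of states satisfies

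$$(m!)^2\le|\mathcal X_m|\le(2m)!.\tag{3}$$

For the lower bound, each alternating order $FBFB\cdots$ can be recovered from the row and column sums of its state.

A probe in the middle zone *asserts* $x_{ij}=1$ if it goes from $F_i$ to $B_j$. It asserts $x_{ij}=0$ if it goes from $B_j$ to $F_i$.

**Lemma 3** *Suppose that a network contains every drawn arc into a wire vertex. Then, for each $(i,j)$, at most one of the two links is present. Suppose that exactly one is present for each $(i,j)$, and put $x_{ij}=1$ if it is the tail link and $x_{ij}=0$ otherwise. Then $x$ is a state, and every active probe in the middle zone makes a true assertion.*

**Proof** The two links of $(i,j)$ would close a cycle along $F_i$ and $B_j$. An active probe with a false assertion would close a cycle in the same way, together with the link that is present.

Now orient the complete bipartite graph on the wires according to $x$. A directed cycle in this orientation gives a closed walk in the network: follow a wire $F_i$ to the tail zone, cross a tail link, follow a wire $B_j$ to the head zone, cross a head link, and continue. The orientation is therefore acyclic, and any topological order of it shows that $x$ is a state. ■

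A *term* is a conjunction of $Q\ge1$ literals together with a weight $w\ge0$. Each literal prescribes one entry of the state of one bundle. For a list of terms, $\Phi(x)$ denotes the total weight of the terms satisfied by the states $x$. We represent a term by a chain of triangles, as in the clause gadgets of Lokshtanov et al. (2018).

**Definition 3 (term gadget)** *The gadget consists of the* groups

$$\{\mu_0,\rho_0\},\qquad\{\lambda_q,\mu_q,\rho_q\}\ \ (1\le q<Q),\qquad\{\lambda_Q,\mu_Q\},\qquad\{\nu_q,\tau_q\}\ \ (1\le q\le Q).$$

*Any two vertices in a group conflict. For $1\le q\le Q$, the vertex $\rho_{q-1}$ conflicts with $\lambda_q$, and $\mu_q$ conflicts with $\nu_q$. The vertex $\tau_q$ is also a probe asserting that the $q$-th literal is false. All prices are $\Lambda$, except that $\rho_0$ has price $\Lambda+w$.*

A *selection* is a conflict-free set with one vertex from each group.

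**Lemma 4** *Every selection that contains $\rho_0$ contains a probe. For each $q$, there is a selection that contains $\rho_0$ and whose only probe is $\tau_q$. There is also a selection with no probe.*

**Proof** Suppose that $\rho_0$ is selected. Take the least $q\ge1$ for which $\rho_q$ is unselected or does not exist. Since $\rho_{q-1}$ excludes $\lambda_q$, the vertex $\mu_q$ is selected. This excludes $\nu_q$, so $\tau_q$ is selected.

For the second claim, select $\rho_0,\dots,\rho_{q-1},\mu_q,\tau_q,\lambda_{q+1},\dots,\lambda_Q$ and every $\nu_{q'}$ with $q'\ne q$. For the third, select $\mu_0$, every $\lambda_q$ and every $\nu_q$. ■

We arrange these vertices in lists called *sites*. A site first lists the links of the head and tail zones assigned to it, each link followed by its contacts. It then lists its term gadgets one after another. A gadget is listed as $\mu_0,\rho_0$, followed for each $q$ by $\lambda_q$, $\rho_q$ (if it exists), $\mu_q$, $\nu_q$, $\tau_q$ and the contacts of $\tau_q$.

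A wire visits its contacts in list order in the site where it starts, and in reverse order in the site where it ends. Hence a prefix of a site meets each wire in an initial or final segment, and at most one edge of that wire leaves the prefix. By inspection of the list, at most three other edges leave it. We have shown:

> **(W)** A site visited by $w_0$ wires can be assembled one vertex at a time with at most $w_0+3$ cluster edges at each step. All its vertices have degree at most three.

### 4.2 Three Sites

The *three-site instance* has three classes of $r$ bundles, all of order $m$. A bundle of class $i$ has its head zone in site $i$ and its tail zone in site $i+1$, modulo three. We allow any list of terms in which each term mentions at most two bundles. Any two bundles visit a common site, and the gadget of the term is placed in such a site.

Every vertex is a cluster. We assemble each site by (W), merge two sites, and then add the third. Each site is visited by $4rm$ wires, and the union of two sites has the same cluster edges as the third. Thus

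$$n=1,\qquad k\le3,\qquad K\le4rm+3.$$

Let $t$ be $3rm^2$ plus the sum, over all groups, of the group size minus one.

**Lemma 5** *If $\Lambda>\max\Phi$, then $\mathrm{OPT}=t\Lambda+\min_x\Phi(x)$, where $x$ ranges over $\mathcal X_m^{3r}$.*

**Proof** Given $x$, activate all wire vertices and the links prescribed by $x$. In a satisfied term, activate a selection with no probe. In any other term, activate a selection that contains $\rho_0$ and whose only probe makes a true assertion. Give each active vertex $v$ the parents $\mathrm{In}(v)$, and give the other vertices no parents.

No cycle contains an inactive vertex, and no two active vertices conflict. A cycle would therefore consist of wire segments and active probes. Every active probe leads to a later wire in the order that witnesses the state of its bundle, so there is no cycle. This network scores $t\Lambda+\Phi(x)$.

It follows that an optimal network scores less than $\Gamma=(t+1)\Lambda$. All its wire vertices are active, and it pays at most $t$ fines. Each pair of links forces one fine, and each group forces a fine for all but one of its vertices. These fines already number $t$. Hence exactly one link of each pair is present, and the active vertices of each gadget form a selection.

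Lemma 3 now gives states $x$. The gadget of a satisfied term has no active probe, so $\rho_0$ is inactive by Lemma 4 and the weight is paid. The score is at least $t\Lambda+\Phi(x)$. ■

### 4.3 One Large Cluster

The *one-cluster instance* has $r\ge1$ bundles of order $m\ge2$. A single site holds their head zones and an arbitrary list of terms. The tail zones lie in one cluster $C$ and are modified as follows.

In bundle $a$, the tail zone of $F_i$ is a single wire vertex $f^a_i$, and that of $B_j$ is a single vertex $b^a_j$. The tail link of $(i,j)$ is an edge between them. It is present if $f^a_i$ is a parent of $b^a_j$. The proof of Lemma 3 applies unchanged.

The cluster also has $r+p$ *registers*, where $p\ge0$. Register $a$ consists of a set $Y_a$ of vertices called *cells*, an integer $c_a\le|Y_a|$, and a vertex $z_a$ called its *clock*. The first $r$ registers share their cells, so that $Y_1=\dots=Y_r$, and they satisfy $c_1\le\dots\le c_r$. Each other register has private cells.

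There are two kinds of *readers*. The vertex $b^a_j$ reads register $a$. For all $a<a'$ with $a'>r$, a new vertex $v_{aa'}$ reads registers $a$ and $a'$. Each reader is adjacent to the cells and clocks of the registers it reads, and each clock is adjacent to its cells. The scores are as follows.

- The clock $z_a$ is all-or-nothing with price $\Gamma$, and $\mathrm{In}(z_a)$ is the set of readers of register $a$.
- A cell pays one fine for each adjacent clock that is not its parent.
- A reader scores $\Gamma$ unless, for each register $a$ that it reads, its parents in $Y_a$ form a set $S_a$ of size $c_a$.
- If this condition holds, $v_{aa'}$ pays a weight $\psi_{aa'}(S_a,S_{a'})$. The reader $b^a_j$ pays one fine for each $f^a_i$ that is not its parent, and a weight $\psi^a_j(S_a,u)$. Here $u\in\{0,1\}^m$ indicates which $f^a_i$ are its parents.

The functions $\psi$ are arbitrary and nonnegative. The cluster $C$ consists of the vertices $f^a_i$, the readers, the cells and the clocks, and it is connected. Every vertex of the site is a cluster by itself. Assembling the site first and then adding $C$ gives

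$$n=|C|,\qquad k=2rm,\qquad K\le k+3.$$

A *configuration* consists of states $x^1,\dots,x^r$ and sets $S_a\subseteq Y_a$ with $|S_a|=c_a$. Its weight is

$$\Psi=\Phi(x)+\sum_{a\le r}\sum_{j\le m}\psi^a_j(S_a,x^a_{\cdot j})+\sum_{a<a',\ a'>r}\psi_{aa'}(S_a,S_{a'}),$$

where $x^a_{\cdot j}$ is the $j$-th column of $x^a$. The configuration is *increasing* if $S_1\subseteq\dots\subseteq S_r$. Let $t$ be $rm^2+\sum_ac_a$ plus the sum, over all groups, of the group size minus one.

**Lemma 6** *If $\Lambda>\max\Psi$, then*

$$\min_{\text{all configurations}}\Psi\ \le\ \mathrm{OPT}-t\Lambda\ \le\ \min_{\text{increasing configurations}}\Psi.$$

**Proof** Take an increasing configuration. Choose parents for the site and the vertices $f^a_i$ as in Lemma 5. Give each reader the parents prescribed by the configuration, and give each clock its readers. Make $z_a$ a parent of exactly the cells in $Y_a\setminus S_a$. The total score is $t\Lambda+\Psi$.

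As before, the only site vertices that could lie on a cycle are wire vertices and active probes. Arrange these and the vertices of $C$ in the following sequence of blocks.

1. The cells of the sets $S_a$ with $a>r$.
2. For $a=1,\dots,r$ in turn: the cells of $S_a$ not yet listed; then bundle $a$ with its active probes; then the readers $v_{aa'}$; then $z_a$.
3. The remaining readers; then the remaining clocks; then the remaining cells.

All arcs between blocks go forward, because the configuration is increasing. Within a bundle, every present link and active probe leads to a later wire. The graph is therefore acyclic, which proves the upper bound.

An increasing configuration exists, so an optimal network pays no $\Gamma$ and at most $t$ fines. Suppose that a reader of register $a$ has a cell $y\in Y_a$ as a parent. Then $y$ is an ancestor of $z_a$, so $y$ pays its fine for $z_a$. Register $a$ thus forces at least $c_a$ fines, and it forces more unless all its readers choose the same set $S_a$.

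Together with the links and the groups, this accounts for all $t$ fines. Hence the readers of each register agree, and the argument of Lemma 5 gives states $x^a$ and shows that $\Phi(x)$ is paid. The vector $u$ of $b^a_j$ is $x^a_{\cdot j}$ by the definition of the tail links. The network therefore pays at least $t\Lambda+\Psi$ for this configuration. ■

### 4.4 Lower Bounds for Circuits

**Definition 4 (expressing a set of tuples)** *Let $\mathcal Z$ be a finite set of tuples of a common length at least two. Introduce a variable $y_{aa'}(\xi,\xi')$ for all positions $a<a'$ and all possible values $\xi,\xi'$ at these positions, and put*

$$y[z]=\sum_{a<a'}y_{aa'}(z_a,z_{a'}).$$

*A super-structure* expresses *$\mathcal Z$ if each local score can be set to a nonnegative constant plus a possibly empty sum of variables, so that $\mathrm{OPT}=\mathrm{const}+\min_{z\in\mathcal Z}y[z]$ whenever all variables lie in $[0,1]$.*

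The next lemma is a form of Schnorr's (1976) bound for the clique polynomial. The counting argument follows Gashkov and Sergeev (2012); see also Jukna (2023). We include a proof because our circuits contain constants.

**Lemma 7** *If $G$ expresses $\mathcal Z$ and $|\mathcal Z|\ge2$, then every $(\min,+)$ circuit for $G$ has at least $|\mathcal Z|/2$ minimum gates.*

**Proof** Substitute the expressions for the scores, which adds only sum gates. Evaluate the circuit at the point where all variables equal $1/2$. Replace each minimum gate whose arguments differ there by its smaller argument, and replace all constants by $0$.

For small $y$, the new circuit computes the change in the output when that point is shifted by $y$. All the sums $y[z]$ have the same number of summands, so this change is $\min_zy[z]$. By positive homogeneity, the new circuit computes $\min_zy[z]$ for every real $y$.

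Each gate $g$ computes $\min_{b\in\mathcal P_g}\langle b,y\rangle$ for a set $\mathcal P_g$ of integer vectors. These sets are singletons at the inputs, unions at minimum gates, and sumsets at sum gates. Let $\mathcal F$ be the set of the $|\mathcal Z|$ coefficient vectors of the forms $y[z]$. The set at the output has the same convex hull as $\mathcal F$. Since $\mathcal F$ consists of $0/1$ vectors, the two sets are equal.

We claim that $f+f'=e+e'$ with $f,f',e,e'\in\mathcal F$ implies $f\in\{e,e'\}$. Otherwise, the tuple of $f$ differs from that of $e$ at some position and from that of $e'$ at some position. Take two distinct positions that include both. The variable that $f$ uses for this pair occurs in neither $e$ nor $e'$, a contradiction.

Put $\mathcal Q_g=\{a:a+\mathcal P_g\subseteq\mathcal F\}$. By the claim and the identity $(a+b)+(a'+b')=(a+b')+(a'+b)$, one of $\mathcal P_g$ and $\mathcal Q_g$ has at most one element.

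Fix $f\in\mathcal F$ and walk down from the output, maintaining $f\in\mathcal Q_g+\mathcal P_g$ and $|\mathcal P_g|\ge2$. At a sum gate, both arguments satisfy the first condition and at least one satisfies the second. At a minimum gate $g$, some argument $g'$ has $f\in\mathcal Q_g+\mathcal P_{g'}$, and $\mathcal Q_g\subseteq\mathcal Q_{g'}$. We move to $g'$ if $|\mathcal P_{g'}|\ge2$ and stop otherwise.

The walk cannot reach an input, so it stops at a minimum gate $g$ and an argument $g'$ with $|\mathcal Q_g|=|\mathcal P_{g'}|=1$. This pair determines $f$. Each minimum gate gives at most two such pairs. ■

**Theorem 2** *Let $k\ge4$ be even and let $n\ge k+2$. There is a super-structure with one cluster of $n$ vertices and $k$ cluster edges, $O(k^4)$ single-vertex clusters of degree at most three, and a merge tree with $K\le k+3$, for which every $(\min,+)$ circuit has size at least*

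$$\frac{2^n\,k!}{n\,4^{k+1}}.$$

**Proof** Use the one-cluster instance with $r=1$, $p=0$ and $m=k/2$. Give the register $n_0=n-k-1$ cells, and set $c_1=\lfloor n_0/2\rfloor$. Let $\mathcal Z$ be the set of configurations, each written as a tuple with $S_1$ in position $0$ followed by the $m^2$ entries of the state.

For every two entries and every two values of them, add a term with two literals whose weight is the corresponding variable. Put $\psi^1_j(S,u)=\sum_iy_{0,(i,j)}(S,u_i)$. Then $\Psi=y[z]$. Every configuration is increasing, so Lemma 6 with a large constant $\Lambda$ shows that the instance expresses $\mathcal Z$. By (3),

$$|\mathcal Z|\ge\binom{n_0}{\lfloor n_0/2\rfloor}(m!)^2\ge\frac{2^{n-k-1}}{n}\cdot\frac{k!}{2^k}.$$

Lemma 7 completes the proof. ■

**Theorem 3** *For every $K\ge7$, there is a super-structure with $O(K^4)$ vertices, maximum degree three and carving width at most $K$, for which every $(\min,+)$ circuit has size at least*

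$$\frac{(K!)^{3/2}}{2K^9\,8^K}.$$

**Proof** Use the three-site instance with $r=1$ and $m=\lfloor(K-3)/4\rfloor$. Write the elements of $\mathcal Z=\mathcal X_m^3$ as tuples of $3m^2$ entries. Add a term for every two entries and every two values, as above. By Lemma 5 the instance expresses $\mathcal Z$, and by (3) we have $|\mathcal Z|\ge(m!)^6$. Finally,

$$(m!)^4\ge\frac{(4m)!}{4^{4m}}\ge\frac{K!}{K^6\,4^K}.$$

Now apply Lemma 7. ■

Theorems 2 and 3 match the two terms of Theorem 1(a), up to polynomial factors and the factors $2^{O(k)}$ and $2^{O(K)}$, respectively.

### 4.5 Embedding Cliques with a Write-Once Memory

In Theorem 2, each reader sees only one column of a state. To embed a clique problem, a reader must learn the whole state of a bundle. Copying every state into private cells would take about $\log k!$ cells. This would multiply $2^n$ by $k!$ and cancel the gain.

We therefore reuse one set of cells for all $r$ bundles. Along a topological ordering, the set of cells already placed can only grow, which is the restriction of a write-once memory. The following code is a simple variant of a scheme of Rivest and Shamir (1982).

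**Lemma 8** *Let $h=4r+1$ and $Y=[g]\times\mathbb Z_h$. For $S\subseteq Y$, let $\operatorname{sum}(S)\in\mathbb Z_h^g$ have $i$-th coordinate $\sum_{(i,c)\in S}c$. For any $u_1,\dots,u_r\in\mathbb Z_h^g$, there are sets $S_1\subseteq\dots\subseteq S_r\subseteq Y$ with $|S_a|=2ag$ and $\operatorname{sum}(S_a)=u_a$.*

**Proof** At each step we add two cells to each row. Since $h$ is odd, every element of $\mathbb Z_h$ is the sum of $2r$ disjoint pairs of distinct elements. At most $2r-2$ cells of the row are in use, so some pair with the required sum is free. ■

**Lemma 9** *Fix $r\ge1$ and $p\ge0$, put $\gamma=(4r+1)/\log(4r+1)$, and let $N\to\infty$.*

*(a) Some three-site instance expresses $[N]^{3r}$, with $K!\le N^{2r+o(1)}$ and $|I|\le N^{2+o(1)}$.*

*(b) Some one-cluster instance expresses $[N]^{r+p}$, with maximum degree at most $(\gamma+2+o(1))\log N$ and*

$$2^n=N^{p+\gamma+o(1)},\qquad k!=N^{r+o(1)},\qquad K!=N^{r+o(1)},\qquad|I|\le N^{\gamma+2+o(1)}.$$

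*In both cases $K=o(\log N)$, the constants in the scores are integers at most $N^{2+o(1)}$, and the construction takes time polynomial in the stated bound on $|I|$.*

**Proof** Let $m$ be least with $(m!)^2\ge N$. Then $m=o(\log N)$ and $(m!)^2=N^{1+o(1)}$. For every fixed integer $c\ge1$, we have $(cm+O(1))!=(m!)^c2^{O(m)}=N^{c/2+o(1)}$. This gives the claims about $k$ and $K$. With (3), it also gives $|\mathcal X_m|=N^{1+o(1)}$.

Fix a surjection $\operatorname{val}:\mathcal X_m\to[N]$ with a right inverse $\operatorname{code}$. For every two bundles $a<a'$ and all states $x,x'$, add the term "$x^a=x$ and $x^{a'}=x'$" with weight $y_{aa'}(\operatorname{val}x,\operatorname{val}x')$. These gadgets have $N^{2+o(1)}$ vertices in total at most. Exactly one term is satisfied for each pair of bundles. Part (a) follows from Lemma 5 with $\Lambda=9r^2$.

For (b), put $R=r+p$. Give each private register $\ell$ cells and set $c_a=\lfloor\ell/2\rfloor$, where $\ell$ is least with $\binom{\ell}{\lfloor\ell/2\rfloor}\ge N$. Then $\ell=(1+o(1))\log N$. Let $\operatorname{val}$ map the possible sets $S_a$ of such a register onto $[N]$.

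For the shared registers, use the set $Y$ of Lemma 8 with $g=\lceil\log N/\log h\rceil$ and $c_a=2ag$. Then $|Y|=(\gamma+o(1))\log N$. Define $\operatorname{val}S$ by applying a fixed surjection $\mathbb Z_h^g\to[N]$ to $\operatorname{sum}(S)$. Finally, put

$$\psi_{aa'}(S,S')=y_{aa'}(\operatorname{val}S,\operatorname{val}S'),\qquad
\psi^a_j(S,u)=\begin{cases}0&\text{if }u\text{ is column }j\text{ of }\operatorname{code}(\operatorname{val}S),\\R^2&\text{otherwise.}\end{cases}$$

Call a configuration consistent if $x^a=\operatorname{code}(\operatorname{val}S_a)$ for every $a\le r$. A consistent configuration has weight $y[z]$, where $z_a=\operatorname{val}S_a$. Any other configuration has weight at least $R^2$, which exceeds every $y[z]$. By Lemma 8, every $z\in[N]^R$ comes from a consistent increasing configuration. Both minima in Lemma 6 therefore equal $\min_zy[z]$, and we may take $\Lambda=(rm+1)R^2$.

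The cluster has $p\ell+|Y|+o(\log N)$ vertices, and its degrees are at most $|Y|+2\ell+o(\log N)$. The remaining bounds follow. ■

The essential point is that $\gamma=o(r)$ as $r\to\infty$. One consequence is that the factor $2^n$ in Theorem 2 is not merely the cost of reading large score tables.

**Corollary 1** *For all $\varepsilon,\theta>0$, there are arbitrarily large instances with maximum degree at most $\varepsilon n$, with $K\le k+3$ and with $|n/\log k!-\theta|\le\varepsilon$, for which every $(\min,+)$ circuit has size at least $(2^nk!)^{1-\varepsilon}$.*

**Proof** Apply Lemma 9(b) with $p=\lfloor\theta r\rfloor$. By Lemma 7, every circuit has size at least $N^{r+p}/2$, whereas $2^nk!=N^{r+p+\gamma+o(1)}$. Take $r$ large, and then take $N$ large. ■

### 4.6 Lower Bounds for Arbitrary Algorithms

**Definition 5 (achievable exponents)** *A pair $(\alpha,\beta)$ of nonnegative numbers is* achievable *if some algorithm computes OPT for integer scores in $[0,W]$ in time*

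$$(|I|+W)^{O(1)}\,2^{O(K)}\big(2^n(k!)^\alpha+(K!)^\beta\big).$$

The analysis of ECOS gives $(1,2)$. Theorem 1(b) gives every pair with $\alpha>(\omega-1)/2$ and $\beta>\omega/2$.

**Theorem 4** *Every achievable pair satisfies*

$$\beta\ge\tfrac32\kappa\qquad\text{and}\qquad\beta\ge\kappa\,(1+\beta-\alpha).$$

*The first inequality holds even if the algorithm works only for single-vertex clusters and maximum degree three. In particular, if $\kappa=\omega/3$, then*

$$\beta\ge\frac\omega2\qquad\text{and}\qquad\alpha\ge\frac{\omega-1}2-\Big(\frac3\omega-1\Big)\Big(\beta-\frac\omega2\Big).$$

**Proof** Given a simple graph on $[N]$, put $y_{aa'}(\xi,\xi')=0$ if $\xi\xi'$ is an edge and $1$ otherwise. The graph has an $R$-clique exactly when $\min_{z\in[N]^R}y[z]=0$. Below, the constants hidden in the exponents do not depend on $r$.

Lemma 9(a) lets us detect a $3r$-clique in time $N^{2\beta r+O(1)}$. Letting $r\to\infty$ gives $\kappa\le2\beta/3$.

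If $\alpha>\beta$, the second inequality follows from the first. Otherwise, apply Lemma 9(b) with $p=\lfloor(\beta-\alpha)r\rfloor$. Since $p+\alpha r\le\beta r$, we can detect an $(r+p)$-clique in time $N^{\beta r+O(\gamma)}$. Divide the exponent by $r+p$ and let $r\to\infty$. As $\gamma=o(r)$, we obtain $\kappa\le\beta/(1+\beta-\alpha)$. ■

The scores above were chosen freely. The bound on merging also holds for scores computed from data, as we prove in Appendix A.

**Theorem 5** *Fix either BIC or BDeu with a constant equivalent sample size. Consider computing OPT to additive error one from $M$ samples of binary variables, given a super-structure of maximum degree four and a merge tree on single-vertex clusters. This is possible in time $(|V|+M)^{O(1)}2^{O(K)}(K!)^\beta$ for every $\beta>\omega/2$, and for no $\beta<3\kappa/2$.*

## 5. Discussion and Conclusion

We determined how far the two main terms in the analysis of ECOS can be reduced by pure dynamic programming, up to polynomial factors and factors exponential in the number of cluster edges. Repeating the subset search for every NACS is already optimal in the worst case. The exponent of merging can be lowered from $2$ to $3/2$ and no further. Choosing different clusters cannot avoid either bound, since the circuits in Theorems 2 and 3 are unrestricted.

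Algebraic algorithms do better on polynomially bounded integer scores. With $\omega\le9/4$, Theorem 1(b) achieves all exponents $\alpha>5/8$ and $\beta>9/8$. If $\kappa=\omega/3$, the limiting pair $((\omega-1)/2,\omega/2)$ cannot be improved in one coordinate without losing in the other.

Three questions remain open.

1. Our bounds on the first term use freely chosen scores and degrees that grow with $n$. We do not know how cluster size and cluster edges interact at constant degree.
2. Theorem 4 leaves room for a smaller $\alpha$ at the price of a larger $\beta$, and we have not determined the whole trade-off.
3. The factors $2^{O(K)}$ between our upper and lower bounds are substantial at the sizes met in practice. Their exact bases are not determined here.

## Appendix A.

We prove Theorem 5. Scores are negated where necessary, so that smaller is better. For binary variables and a bounded number of parents, both scores satisfy

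$$s(v,P)=M\,\hat H(v\mid P)+O(\log M),\tag{4}$$

where $\hat H$ is the empirical conditional entropy in nats. For BIC this is immediate, and for BDeu it follows from Stirling's formula.

For the upper bound, approximate each local score to within $1/|V|$ by a multiple of $1/|V|$. After rescaling, Theorem 1(b) applies with $W=O(|V|M)$.

For the lower bound, take the three-site instance used in Theorem 4. Let $V$ be its vertex set and $\mathrm{OPT}_0$ its optimum. Every vertex $v$ is all-or-nothing, with an integer price $\pi(v)\le W$. Moreover $\mathrm{In}(v)\ne\emptyset$, because even the first vertex of a wire receives an arc from a link.

Attach a new pendant vertex $v'$ to each $v$, and merge the two first. The maximum degree becomes four, and $K$ does not change. Put $J_v=\{v,v'\}\cup\mathrm{In}(v)$.

Color the new graph greedily with 17 colors, so that vertices at distance at most two have different colors. The *plain block* has $2^{17}$ samples, one for each assignment of bits to the colors. It is uniform on every closed neighborhood. The *$v$-block* is obtained from it by replacing the value of $v'$ with the parity of $\{v\}\cup\mathrm{In}(v)$.

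On the closed neighborhood of $v$, the $v$-block is uniform subject to even parity on $J_v$. On every other closed neighborhood it remains uniform. For the closed neighborhood $\{v,v'\}$ of $v'$, this uses $\mathrm{In}(v)\ne\emptyset$.

Let $L=(|V|W)^2$. The data set consists of $L^5$ blocks, so $M=2^{17}L^5$. For each $v\in V$ it contains $\lfloor L^3\sqrt{\pi(v)}\rfloor$ copies of the $v$-block. These number at most $L^5$ in total, and the remaining blocks are plain.

Let $\eta_v$ be the fraction of $v$-blocks. On the closed neighborhood of $v$, the empirical distribution is proportional to $1+\eta_v$ when $J_v$ has even parity and to $1-\eta_v$ otherwise. Hence $\hat H(v\mid P)=\ln2$ unless $P\supseteq J_v\setminus\{v\}$. In that case,

$$M\big(\ln2-\hat H(v\mid P)\big)=M\big(\eta_v^2/2+O(\eta_v^4)\big)=2^{16}L\,\pi(v)+O(1).$$

Each pendant vertex has conditional entropy $\ln2$ for both of its parent sets. It can always be made a parent of its neighbor without creating a cycle. By (4), the optimum for this data set is therefore

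$$2|V|M\ln2-2^{16}L\Big(\sum_{v\in V}\pi(v)-\mathrm{OPT}_0\Big)+O(|V|\log L).$$

The error term is $o(L)$. For large $N$, an approximation to within one thus determines the integer $\mathrm{OPT}_0$. Finally, $M\le N^{O(1)}$ with an exponent independent of $r$, so the proof of Theorem 4 gives $\beta\ge3\kappa/2$. ■

## References

J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

N. Alon, Z. Galil, and O. Margalit. On the exponent of the all pairs shortest path problem. *Journal of Computer and System Sciences*, **54**:255–262, 1997.

M. Bonamy, Ł. Kowalik, J. Nederlof, M. Pilipczuk, A. Socała, and M. Wrochna. On directed feedback vertex set parameterized by treewidth. *Workshop on Graph-Theoretic Concepts in Computer Science*, 2018. arXiv:1707.01470.

F. Dorn. Dynamic programming and fast matrix multiplication. *European Symposium on Algorithms*, 2006.

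R. Ganian and V. Korchemna. The complexity of Bayesian network learning: Revisiting the superstructure. *Advances in Neural Information Processing Systems*, 2021. arXiv:2602.10253.

S.B. Gashkov and I.S. Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. *Sbornik: Mathematics*, **203**(10), 2012.

M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, **29**:874–897, 1982.

S. Jukna. *Tropical Circuit Complexity*. Springer, 2023.

K. Kluk and J. Nederlof. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121, 2025.

M. Koivisto and K. Sood. Exact Bayesian structure discovery in Bayesian networks. *Journal of Machine Learning Research*, **5**:549–573, 2004.

K. Kojima, E. Perrier, S. Imoto, and S. Miyano. Optimal search on clustered structural constraint for learning Bayesian network structure. *Journal of Machine Learning Research*, **11**:285–310, 2010.

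T. Korhonen. Lower bounds on dynamic programming for maximum weight independent set. *International Colloquium on Automata, Languages, and Programming*, 2021. arXiv:2102.06901.

D. Lokshtanov, D. Marx, and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Transactions on Algorithms*, **14**(2), 2018.

J. Nešetřil and S. Poljak. On the complexity of the subgraph problem. *Commentationes Mathematicae Universitatis Carolinae*, **26**:415–419, 1985.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

S. Ordyniak and S. Szeider. Parameterized complexity results for exact Bayesian network structure learning. *Journal of Artificial Intelligence Research*, **46**:263–302, 2013.

S. Ott, S. Imoto, and S. Miyano. Finding optimal models for small gene networks. *Pacific Symposium on Biocomputing*, **9**:557–567, 2004.

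E. Perrier, S. Imoto, and S. Miyano. Finding optimal Bayesian network given a super-structure. *Journal of Machine Learning Research*, **9**:2251–2286, 2008.

R.L. Rivest and A. Shamir. How to reuse a "write-once" memory. *Information and Control*, **55**:1–19, 1982.

C.P. Schnorr. A lower bound on the number of additions in monotone computations. *Theoretical Computer Science*, **2**:305–315, 1976.

P.D. Seymour and R. Thomas. Call routing and the ratcatcher. *Combinatorica*, **14**:217–241, 1994.
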